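\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Ob}{\mathcal{O}}

\title{Nonparametric identification, estimation and prediction intervals in state space models with a single output}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
When a Gaussian state space model has fewer outputs than states, not even the covariance matrix of the state noise can be recovered. We show that a large nonparametric class of models behaves in the opposite way. Suppose the state noise has tails lighter than Poisson and a characteristic function that decays more slowly than a Gaussian one. Every bounded distribution qualifies, with arbitrary dependence between coordinates. Then, for a stable non-singular transition matrix and almost every observable measurement matrix, even one with a single row, the observations determine the state dimension, both matrices and both noise distributions up to a change of basis. Both conditions on the noise are sharp. For tails of order $\exp(-|x|^\kappa)$, $2<\kappa\le\infty$, and a randomly chosen scalar output, the minimax Wasserstein rate for the state noise distribution is $(\log\log n/\log n)^{1/2-1/\kappa}$. We also construct prediction intervals for the states that are asymptotically valid conditionally on all observations.
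\end{abstract}

\section{Introduction}
Since the work of Kalman \cite{Kalman}, state space models have been the standard tool for inferring an unobserved vector from a noisy time series. Usually the state has more coordinates than the observation. A prediction interval for such a state depends on the distribution of the state noise, so one needs to know whether the data determine this distribution.

For Gaussian models they do not. Mehra \cite{Mehra} observed that $p$ outputs determine at most $dp$ parameters of the $d\times d$ covariance matrix of the state noise. Stochastic realization theory (Lindquist and Picci \cite{LP}) describes the resulting families of equivalent models, and identification is usually obtained by restricting the parameters (Komunjer and Ng \cite{KN}). Non-Gaussianity is known to help when the shocks have independent coordinates (Zhang and Hyv\"arinen \cite{ZH}, Velasco \cite{Velasco}), form independent blocks (Ben-Moshe \cite{BM}) or satisfy cumulant restrictions (Mesters and Zwiernik \cite{MZ}). Gassiat, Le Corff and Leh\'ericy \cite{GLL1,GLL2} separated a light-tailed dependent signal from additive noise of unknown distribution. In their setting every coordinate of the signal is observed with noise.

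Zhang, Wang and Politis \cite{ZWP} asked for consistent estimators and prediction intervals when the matrices and noise distributions are unknown. They listed three obstacles to identification: both noise distributions are unknown, both matrices are unknown, or the state has a larger dimension than the observation. They then treated a known invertible measurement matrix and a known measurement noise. The transition matrix in their counterexamples is zero. Example \ref{ex} shows that with a non-singular transition matrix the answer depends on the noise.

\begin{example}\label{ex}
Consider two autoregressions with dependent innovations, of which only a noisy sum is observed:
\[
X_{n+1}=\begin{bmatrix}1/2&0\\0&-1/2\end{bmatrix}X_n+\epsilon_{n+1},\qquad Y_n=[1,\ 1]X_n+\eta_n .
\]
(S1) Let $\epsilon_1$ be normal with covariance matrix $I_2+t\left[\begin{smallmatrix}3&-5\\-5&3\end{smallmatrix}\right]$. All $t\in(-1/8,1/2)$ give the same distribution of observations, while the correlation of the two innovations ranges over $(-1,1)$.

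\noindent(S2) Let $\epsilon_1$ have any centered distribution whose support is a disc. Then the distribution of the observations determines the state dimension, both matrices, the distribution of $\eta_1$ and the joint distribution of $\epsilon_1$, up to a change of basis (theorem \ref{thmId} and remark \ref{remE}).
\end{example}

In this paper we show that the behavior in (S2) is the rule for state noises that are lighter than Poisson and rougher than Gaussian. For these noises and almost every measurement matrix, all three obstacles disappear at once. The uniqueness holds among all models with a stable non-singular transition matrix and observable states, whatever their dimension and their (centered) noise distributions. It resembles the theorem of Takens \cite{Takens}, by which one generic scalar output determines a deterministic system. We also show that both conditions are sharp, find the minimax rate of estimation, and construct prediction intervals. To our knowledge, no earlier result recovers a state noise distribution from fewer outputs than states without structural restrictions on the dependence between its coordinates.

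Several ideas in the proofs have earlier sources. The measurement noise is removed by a functional equation in the style of Kotlarski \cite{Kot}. Complex zeros of transforms were used for identification in \cite{GLL1,GLL2}, and irreducible components of zero sets in blind deconvolution by Lane and Bates \cite{LB}. The Poisson growth threshold and signed L\'evy measures are familiar from the arithmetic of distributions \cite{LO}. Extrapolation of a characteristic function from a neighborhood of the origin follows Meister \cite{Meister} and \cite{GLL2}. Random exponential tilts reduce variance in Eldan \cite{Eldan}, and Gauss quadrature gives lower bounds in Wu and Yang \cite{WY}.

Chapter \ref{sPre} gives the notation and assumptions. Chapter \ref{sId} treats identification, chapter \ref{sEst} estimation and chapter \ref{sPred} prediction intervals. Chapter \ref{sCon} concludes, and the proofs are in the appendix.

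\section{Preliminary}\label{sPre}
We study the model
\begin{equation}\label{model}
X_{n+1}=AX_n+\epsilon_{n+1}\in\R^d,\qquad Y_n=BX_n+\eta_n\in\R^p,\qquad n\in\mathbf Z,
\end{equation}
with $\epsilon_n\sim\mu$ and $\eta_n\sim\nu$, and denote it by $(A,B,\mu,\nu)$. We call $S_n=BX_n$ the signal. The observability matrix $\Ob$ has block rows $B,BA,\dots,BA^{d-1}$. The matrix $A$ is cyclic if $x,Ax,\dots,A^{d-1}x$ form a basis for some $x$; this holds, for instance, if its eigenvalues are distinct.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\xi\|_j=(\E|\xi|^j)^{1/j}$ and $\phi_\xi(z)=\E\exp(iz^T\xi)$. The image of $\mu$ under a linear map $J$ is $J\mu$, convolution is $*$, and $W_1$ is the Wasserstein distance of order one. Primes refer to a second model, never to derivatives.

\medskip\noindent\textbf{Assumptions}

1). The sequences $(\epsilon_n)$ and $(\eta_n)$ are i.i.d., independent of each other, integrable and centered. The matrix $A$ is non-singular with spectral radius less than $1$, $X_n=\sum_{k\ge0}A^k\epsilon_{n-k}$, and $\Ob$ has rank $d$.

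2). $X_0$ is not concentrated on a proper linear subspace.

3). (Lighter than Poisson) $\E\exp(\lambda|\epsilon_1|\log(1+|\epsilon_1|))<\infty$ for every $\lambda>0$.

4). (Rougher than Gaussian) For every $w\in\R^d$, $\int_0^T\log|\phi_\epsilon(tw)|\,dt=o(T^3)$ as $T\to\infty$.

\medskip
No densities are assumed, characteristic functions may vanish, and $\nu$ is any centered distribution. Under assumption 1),
\begin{equation}\label{future}
(Y_1^T,\dots,Y_d^T)^T=\Ob AX_0+N,
\end{equation}
where $N$ is a linear function of $\epsilon_1,\dots,\epsilon_d,\eta_1,\dots,\eta_d$ and so is independent of $(X_j,Y_j)_{j\le0}$.

\begin{remark}\label{remA}
Assumption 4) holds if $|\phi_\epsilon(s)|\ge c\exp(-C|s|^\beta)$ with $\beta<2$. It also holds, with no smoothness condition, whenever $\log\E e^{r|\epsilon_1|}=o(r^2)$. To see this, let $f$ be entire with $f(0)=1$, and put $m=\max_{|z|\le2eT}\log|f(z)|$. The minimum modulus theorem (chapter I, theorem 11 in \cite{Levin}) says that for $0<h\le1$ we have $\log|f|\ge-(2+\log(3e/2h))m$ on $|z|\le T$, outside discs whose radii sum to at most $4hT$. Integrating over $h$ gives $\int_0^T\log|f|\ge-CTm$, and we apply this to $f(t)=\phi_\epsilon(tw)$. In particular, 3) and 4) hold for every bounded noise, and for every noise with $\E\exp(c|\epsilon_1|^\kappa)<\infty$ for some $c>0$ and $\kappa>2$.
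\end{remark}

\section{Identification in state space models}\label{sId}
Under assumption 3), $\phi_\epsilon$ is entire on $\C^d$, and its zero set is a countable union of irreducible hypersurfaces $Z$ \cite{Chirka}. For each of them,
\[
\mathcal L(Z)=\{w\in\R^d:\ Z+\tau w=Z\text{ for all }\tau\in\C\}
\]
is a proper linear subspace of $\R^d$. Define
\[
\mathcal E(A,\mu)=\bigcup_Z\left\{B\in\R^{p\times d}:\ \operatorname{range}(B^T)\subset\mathcal L(Z)\ \text{ or }\ \operatorname{range}(B^T)\subset A^T\mathcal L(Z)\right\}.
\]
This is a countable union of proper linear subspaces, so it has Lebesgue measure zero.

\begin{theorem}\label{thmId}
Suppose $(A,B,\mu,\nu)$ satisfies assumptions 1) to 4). Let $(A',B',\mu',\nu')$ be a model of any state dimension $d'$ that satisfies assumption 1) and gives the same distribution to $(Y_0,\dots,Y_{d+d'})$.

1. We have $\nu'=\nu$, and there is an injective linear map $J:\R^d\to\R^{d'}$ with $A'J=JA$, $B'J=B$ and $X_0'\in J\R^d$ almost surely. If the second model also satisfies assumption 2), then $d'=d$ and $J$ is a change of basis.

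2. If $B\notin\mathcal E(A,\mu)$, then also $\mu'=J\mu$.
\end{theorem}

If $A$ is cyclic and $p=1$, then $\det\Ob$ is a non-zero polynomial in $B$. This gives the following corollary.

\begin{corollary}
Let $A$ be cyclic and non-singular with spectral radius less than $1$, and let the centered distribution $\mu$ satisfy assumptions 2) to 4). For almost every $B\in\R^{1\times d}$ and every centered $\nu$, the distribution of the scalar series $(Y_n)$ determines $(d,A,B,\mu,\nu)$ up to a change of basis, among all models satisfying assumptions 1) and 2).
\end{corollary}

\begin{remark}\label{remE}
An exceptional set is needed. If $\epsilon_1=\tilde\epsilon+\xi x_0$ with an independent scalar $\xi$ and $Bx_0=0$, then the noise $\tilde\epsilon+\xi Ax_0$ gives the same distribution of observations.

For bounded noise and $p=1$ there is a simple sufficient condition: $B\notin\mathcal E(A,\mu)$ if each of $x\mapsto Bx$ and $x\mapsto BA^{-1}x$ has a unique maximizer on the support of $\mu$. Indeed, if $x^*$ is the unique maximizer of $w^Tx$, then $\phi_\epsilon(z-i\tau w)/\phi_\epsilon(-i\tau w)\to\exp(iz^Tx^*)\neq0$ as $\tau\to+\infty$, so $w$ lies in no $\mathcal L(Z)$. When the support is a strictly convex body, every $B\ne0$ qualifies.
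\end{remark}

The next theorem shows that ``every $\lambda$'' in assumption 3) cannot be replaced by ``some $\lambda$'', and that $o(T^3)$ in assumption 4) cannot be replaced by $O(T^3)$.

\begin{theorem}\label{thmSharp}
Let $\omega$ be the uniform distribution on the unit ball of $\R^d$, and let $\mu$ be one of the following.

(a) $\mathcal N(0,I_d)$. It satisfies 2) and 3), and the integral in 4) equals $-|w|^2T^3/6$.

(b) $e^{-1}\sum_{j\ge0}\omega^{*(j+1)}/j!$. It satisfies 2) and 4), and the moment in 3) is finite for $\lambda<1$.

\noindent For all $A,B,\nu$ satisfying assumption 1) with $\ker B\ne\{0\}$, there are uncountably many centered $\mu'$ such that $(A,B,\mu',\nu)$ and $(A,B,\mu,\nu)$ give the same distribution of observations.
\end{theorem}

\section{Nonparametric estimation in state space models}\label{sEst}
From now on $p=1$ and $d$ is known. We fix the basis by passing to $\bar X_n=\Ob X_n$, whose coordinates are $\E(Y_{n+j}\mid X_n)$ for $0\le j<d$. Write $\det(zI-A)=\sum_{i=0}^da_iz^{d-i}$ and $a=(a_1,\dots,a_d)$. In this basis the transition matrix is the companion matrix $A_a$, the measurement matrix is $[1,0,\dots,0]$, the observability matrix is $I_d$, and the state noise $\bar\epsilon_n=\Ob\epsilon_n$ has distribution $\bar\mu=\Ob\mu$. The parameter is $\theta=(a,\bar\mu,\nu)$.

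Let $\mathcal A$ be a compact set of vectors $a$ whose polynomials have all roots in $0<|z|<1$. For centered noises and $2<\kappa\le\infty$, define
\begin{align*}
\Theta(M)&=\{\theta:\ a\in\mathcal A,\ \E\eta_1^2\le M,\ \E|\bar\epsilon_1|^2\le M\},\\
\Theta_\kappa(M)&=\{\theta:\ a\in\mathcal A,\ \E\eta_1^2\le M,\ \|\bar\epsilon_1\|_j\le Mj^{1/\kappa}\text{ for }j=1,2,\dots\}.
\end{align*}
The last condition describes tails of order $\exp(-c|x|^\kappa)$, and bounded noise when $\kappa=\infty$.

Let $\Phi_\theta$ be the characteristic function of $(Y_1,\dots,Y_{4d})$, and let $\widehat\Phi_n$ be the empirical characteristic function of all blocks of $4d$ consecutive observations in $Y_1,\dots,Y_n$. Put $\|f\|_*=\sup_{t\in\R^{4d}}|f(t)|/(1+|t|)$. The estimator $\widehat\theta=(\widehat a,\widehat\mu,\widehat\nu)$ minimizes $\|\Phi_\theta-\widehat\Phi_n\|_*$ over the chosen class up to an error $1/n$. Taking it from a countable dense subset makes it measurable.

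\begin{theorem}\label{thmCons}
Suppose assumptions 1) to 4), $B\notin\mathcal E(A,\mu)$ and $\theta\in\Theta(M)$. The estimator over $\Theta(M)$ satisfies
\[
|\widehat a-a|+W_1(\widehat\mu,\bar\mu)+W_1(\widehat\nu,\nu)\to_p0 .
\]
\end{theorem}

By remark \ref{remE}, each fixed $B$ is exceptional for some bounded $\mu$. To obtain a rate that is uniform in $\mu$, we therefore draw $B$ at random, once, after $\mu$ has been chosen. Let $\mathcal P_\kappa(L)$ be the set of pairs $(\mu,\nu)$ of centered distributions with
\[
\|\epsilon_1\|_j\le Lj^{1/\kappa}\ \ (j=1,2,\dots),\qquad \operatorname{Cov}(\epsilon_1)\succeq L^{-1}I_d,\qquad \E\eta_1^2\le L .
\]

\begin{theorem}\label{thmRate}
Let $d\ge2$, $2<\kappa\le\infty$ and $L\ge\sqrt d+1$, and let $A$ be cyclic with $a\in\mathcal A$. Let $B^T$ be uniform on the unit ball and independent of the noises. The probabilities below include this draw. Put
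\[
r_n=\left(\frac{\log\log n}{\log n}\right)^{1/2-1/\kappa}.
\]
1. If $M\ge L\sum_{j=0}^{d-1}\|A^j\|$, the estimator over $\Theta_\kappa(M)$ satisfies
\[
\lim_{C\to\infty}\limsup_{n\to\infty}\ \sup_{\mathcal P_\kappa(L)}Prob\big(|\widehat a-a|+W_1(\widehat\mu,\bar\mu)>Cr_n\big)=0 .
\]
2. There is $c>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\widetilde\mu}\ \sup_{\mathcal P_\kappa(L)}Prob\big(W_1(\widetilde\mu,\bar\mu)>cr_n\big)>0,
\]
where the infimum runs over all estimators, including those that know $A$, $B$ and $\nu$.
\end{theorem}

Thus not knowing $A$, $B$ and $\nu$ costs nothing in the rate. The exponent does not depend on $d$, and it tends to zero as the tails approach Gaussian ones. For bounded noise, $r_n$ is the square root of the rate $\log\log n/\log n$ of ordinary univariate Gaussian deconvolution \cite{WY}.

\section{Prediction intervals in state space models}\label{sPred}
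The intervals in \cite{ZWP} are centered at a function of the last observation and have the correct unconditional coverage in the limit. We aim at coverage conditional on the whole record, for state coordinates that are never measured directly.

We use a theorem of Algoet \cite{Algoet}. For each Polish space there are estimators $\widehat Q_j(\,\cdot\mid\xi_{1-j},\dots,\xi_0)$ which, for every stationary ergodic sequence $(\xi_j)$ in that space, converge weakly almost surely to the conditional distribution of $\xi_1$ given $(\xi_j)_{j\le0}$. Below, $d_{BL}$ is the bounded Lipschitz metric.

\begin{algorithm}\label{alg}
The target $\Xi_n$ is $w^T\bar X_n$, $w^T\bar X_{n+1}$ or $Y_{n+1}$, where $w\ne0$ is given.
\begin{enumerate}
\item Compute $\widehat\theta$ over $\Theta(M)$. Put $\widehat A=A_{\widehat a}$, and let $\widehat P_N$ be the distribution of $N$ in \eqref{future} under $\widehat\theta$.
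\item Cut the record into disjoint blocks of length $d$, the last ending at time $n$. Let $\widehat Q$ be Algoet's estimator for the next block.
\item Choose a distribution $\widehat\Pi$ that minimizes $d_{BL}((\widehat A\Pi)*\widehat P_N,\widehat Q)$ over $\Pi$ up to an error $1/n$.
\item Let $\widehat F$ be the distribution function of $\Xi_n$ when $\bar X_n\sim\widehat\Pi$ and the model evolves under $\widehat\theta$. Return the interval $\Gamma_n$ between its $\alpha/2$ and $1-\alpha/2$ quantiles.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thmPred}
Suppose the conditions of theorem \ref{thmCons} hold, $\mu$ and $\nu$ have densities, and $\phi_\eta\ne0$ on a dense set. Then
\[
\sup_x|\widehat F(x)-Prob(\Xi_n\le x\mid Y_1,\dots,Y_n)|\to_p0,\qquad Prob(\Xi_n\in\Gamma_n\mid Y_1,\dots,Y_n)\to_p1-\alpha .
\]
\end{theorem}

\section{Conclusions}\label{sCon}
If the state noise is lighter than Poisson and rougher than Gaussian, almost every observable output determines the whole model, and prediction intervals for all state coordinates can be learned from the observations. The minimax rate is logarithmic, so accurate estimation at moderate sample sizes requires further structure. Our estimators show what is statistically possible, and we have not addressed their efficient computation. The rates for tails with $1<\kappa\le2$, where theorems \ref{thmId} and \ref{thmCons} still apply under assumption 4), remain open.

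\begin{thebibliography}{99}
\bibitem{Algoet} P. Algoet. Universal schemes for prediction, gambling and portfolio selection. \emph{Ann. Probab.} 20, 1992.
\bibitem{BM} D. Ben-Moshe. Identification of joint distributions in dependent factor models. \emph{Econometric Theory} 34, 2018.
\bibitem{Boas} R. P. Boas. \emph{Entire Functions}. Academic Press, 1954.
\bibitem{Chirka} E. M. Chirka. \emph{Complex Analytic Sets}. Kluwer, 1989.
\bibitem{Eldan} R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Related Fields} 176, 2020.
\bibitem{GLL1} \'E. Gassiat, S. Le Corff and L. Leh\'ericy. Identifiability and consistent estimation of nonparametric translation hidden Markov models with general state space. \emph{J. Mach. Learn. Res.} 21, 2020.
\bibitem{GLL2} \'E. Gassiat, S. Le Corff and L. Leh\'ericy. Deconvolution with unknown noise distribution is possible for multivariate signals. \emph{Ann. Statist.} 50, 2022.
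\bibitem{Kalman} R. E. Kalman. A new approach to linear filtering and prediction problems. \emph{J. Basic Eng.} 82, 1960.
\bibitem{KN} I. Komunjer and S. Ng. Dynamic identification of dynamic stochastic general equilibrium models. \emph{Econometrica} 79, 2011.
\bibitem{Kot} I. Kotlarski. On characterizing the gamma and the normal distribution. \emph{Pacific J. Math.} 20, 1967.
\bibitem{LB} R. G. Lane and R. H. T. Bates. Automatic multidimensional deconvolution. \emph{J. Opt. Soc. Amer. A} 4, 1987.
\bibitem{Levin} B. Ya. Levin. \emph{Distribution of Zeros of Entire Functions}. Amer. Math. Soc., 1980.
\bibitem{LP} A. Lindquist and G. Picci. \emph{Linear Stochastic Systems}. Springer, 2015.
\bibitem{LO} Yu. V. Linnik and I. V. Ostrovskii. \emph{Decomposition of Random Variables and Vectors}. Amer. Math. Soc., 1977.
\bibitem{Mehra} R. K. Mehra. On the identification of variances and adaptive Kalman filtering. \emph{IEEE Trans. Automat. Control} 15, 1970.
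\bibitem{Meister} A. Meister. Deconvolving compactly supported densities. \emph{Math. Methods Statist.} 16, 2007.
\bibitem{MZ} G. Mesters and P. Zwiernik. Non-independent components analysis. arXiv:2206.13668.
\bibitem{Takens} F. Takens. Detecting strange attractors in turbulence. \emph{Lecture Notes in Math.} 898, 1981.
\bibitem{Velasco} C. Velasco. Identification and estimation of structural VARMA models using higher order dynamics. arXiv:2009.04428.
\bibitem{WY} Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48, 2020.
\bibitem{ZH} K. Zhang and A. Hyv\"arinen. A general linear non-Gaussian state-space model: identifiability, identification, and applications. \emph{Asian Conference on Machine Learning}, 2011.
\bibitem{ZWP} Y. Zhang, T. Wang and D. N. Politis. Semi-parametric estimation and prediction intervals in state space models. arXiv:1907.07915.
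\end{thebibliography}

\appendix
\section{Proofs for theorems in chapter \ref{sId}}
We begin with two lemmas. Let $\mathcal C$ be the class of centered real random variables $\xi$ with
\[
\log\E e^{r|\xi|}\le e^{o(r)}\quad(r\to\infty),\qquad\int_0^T\log|\phi_\xi(t)|\,dt=o(T^3).
\]
It contains $0$ and is closed under scalar multiples and finite independent sums. If $\xi_1,\xi_2$ are independent and centered with $\xi_1+\xi_2\in\mathcal C$, then $\xi_1\in\mathcal C$, by Jensen's inequality and $|\phi_{\xi_1+\xi_2}|\le|\phi_{\xi_1}|\le1$. Since $rx\le\lambda x\log(1+x)+re^{r/\lambda}$ for $x\ge0$, assumptions 3) and 4) give $w^T\epsilon_1\in\mathcal C$ for every $w$.

\begin{lemma}\label{lemZero}
If $\xi,\xi'\in\mathcal C$ and $\phi_{\xi'}/\phi_\xi$ has no zeros or poles in $\C$, then $\xi$ and $\xi'$ have the same distribution.
\end{lemma}
\begin{proof}
Write $\phi_{\xi'}=\phi_\xi e^q$ with $q$ entire and $q(0)=0$. Put $m(r)=\E e^{r|\xi|}\,\E e^{r|\xi'|}$ and
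\[
h_r=(\log m(r)-\log|\phi_\xi|)+(\log m(r)-\log|\phi_{\xi'}|).
\]
This function is superharmonic. On the strip $|\Im z|\le r$ both brackets are non-negative and their difference is $\Re q$, so $|\Re q|\le h_r$ there. Hence, for real $x$ and $j\ge1$,
\[
\frac{|q^{(j)}(x)|r^j}{j!}=\left|\frac1\pi\int_0^{2\pi}\Re q(x+re^{it})e^{-ijt}dt\right|\le2h_r(x).
\]
Taking $x=0$ gives $|q(z)|\le4\log m(r)$ for $|z|\le r/2$, so $q$ has exponential type zero. Taking $j=r=1$ gives $|q(\pm T)|\le2\int_0^Th_1=o(T^3)$.

Let $q_1z+q_2z^2$ be the second Taylor polynomial of $q$. The entire function $(q(z)-q_1z-q_2z^2)/z^3$ has type zero and tends to $0$ along the real axis. A function of type zero that is bounded on the real axis is constant (chapter 6 in \cite{Boas}), so this function vanishes. Finally, $q_1=0$ because both means are zero, and $q_2=(\E\xi^2-\E\xi'^2)/2$ is real. Therefore $|q_2|T^3/3\le\int_0^Th_1=o(T^3)$, and $q=0$.
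\end{proof}

For a finitely supported sequence $t_k\in\R^p$, put $s_k=\sum_{j\ge k}(A^T)^{j-k}B^Tt_j$. Then
\begin{equation}\label{path}
s_{k-1}=B^Tt_{k-1}+A^Ts_k,\qquad\sum_kt_k^TS_k=\sum_ks_k^T\epsilon_k .
\end{equation}

\begin{lemma}\label{lemGauge}
Consider two models that satisfy assumption 1) and share $(A,B)$.

1. Suppose $g$ is continuous, $g(0)=0$ and
\begin{equation}\label{gauge}
g(s+B^Tt)=g(s),\qquad\phi_{\epsilon'}(s)=\phi_\epsilon(s)\exp\big(g(s)-g(A^Ts)\big)
\end{equation}
for all real $s,t$. Then the two signals have the same distribution. If \eqref{gauge} holds only near the origin, their finite-dimensional characteristic functions agree near the origin.

2. Near the origin put $u=\log(\phi_{\eta'}/\phi_\eta)$, $g=\log(\phi_{X'}/\phi_X)$ and $F(y,s)=u(y)+g(s+B^Ty)-g(s)$. Let $\Phi,\Phi'$ be the characteristic functions of $(Y_0,\dots,Y_d)$. Then
\begin{gather}
F(y,A^T\Ob^Tt)=\log\frac{\Phi'(y,t)}{\Phi(y,t)}-\log\frac{\Phi'(0,t)}{\Phi(0,t)},\label{F1}\\
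u(2y)-2u(y)=F(2y,0)-F(y,0)-F(y,B^Ty).\label{F2}
\end{gather}
\end{lemma}
\begin{proof}
By \eqref{path}, the characteristic function of the signal is $\prod_k\phi_\epsilon(s_k)$. Since $g(A^Ts_k)=g(s_{k-1})$ and $s_k\to0$ as $|k|\to\infty$, the sum $\sum_k(g(s_k)-g(A^Ts_k))$ telescopes to zero. All $s_k$ are small when the $t_k$ are small and supported in a fixed window. This proves 1. By \eqref{future}, $\Phi(y,t)=\phi_\eta(y)\phi_X(B^Ty+A^T\Ob^Tt)\phi_N(t)$, which gives \eqref{F1}. Equation \eqref{F2} follows by substitution.
\end{proof}

\begin{proof}[Proof of theorem \ref{thmId}]
\emph{Step 1: a common state space.} The maps $J_1x=(BA^kx)_{k\ge0}$ and $J_2x=(B'A'^kx)_{k\ge0}$ are injective. The sum of their ranges is a space of sequences of dimension $D\le d+d'$, which we identify with $\R^D$. The left shift maps this space onto itself, and its powers tend to zero. Together with evaluation at $k=0$ it forms an observable pair. Using the states $J_1X_n$ and $J_2X_n'$, we may thus assume in steps 2 to 5 that both models live on $\R^D$, share $(A,B)$ and satisfy assumption 1), and that $w^T\epsilon_1\in\mathcal C$ for all $w$.

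\emph{Step 2: the measurement noise.} Since $A^T\Ob^T$ is onto, \eqref{F1} gives $F=0$ near the origin. The noises are centered, so $u(y)=o(|y|)$. By \eqref{F2}, $u(y)=2^ju(2^{-j}y)\to0$, so $u=0$ near the origin. Together with $\phi_X(s)=\phi_\epsilon(s)\phi_X(A^Ts)$, this shows that \eqref{gauge} holds near the origin.

By Jensen's inequality, $\E e^{r|X_0|}\le\E\exp(r|\epsilon_1|\sum_k\|A^k\|)<\infty$. A distribution with exponential moments is determined by its characteristic function near zero, so lemma \ref{lemGauge} shows that the signals have the same distribution. Then $\phi_S\phi_\eta=\phi_S\phi_{\eta'}$, and the entire function $\phi_S$ is non-zero on a dense subset of $\R^p$. Hence $\nu'=\nu$.

\emph{Step 3: the second model inherits the conditions.} Fix $w\in\R^D$. By observability we can choose $t_0,\dots,t_{D-1}$ so that $s_0=w$, and then $t_{-D},\dots,t_{-1}$ so that $s_{-D}=0$. With all other $t_k$ zero, $s_k=0$ for $|k|\ge D$. By \eqref{path}, the finite sum $\sum_ks_k^T\epsilon_k'$ has the distribution of $\sum_ks_k^T\epsilon_k\in\mathcal C$. Hence $w^T\epsilon'_0\in\mathcal C$.

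In particular $\phi_{\epsilon'}$ and $\phi_{X'}$ are entire. By analytic continuation, the meromorphic function $G=\phi_{X'}/\phi_X$ satisfies
\begin{equation}\label{Geq}
G(z+B^Tt)=G(z)\quad(t\in\C^p),\qquad\phi_{\epsilon'}(z)=\phi_\epsilon(z)\,G(z)/G(A^Tz).
\end{equation}

\emph{Step 4: orders along an orbit.} A non-zero meromorphic function on $\C^D$ has an integer order along each irreducible hypersurface. Only countably many orders are non-zero, and if all vanish then the function is entire and has no zeros \cite{Chirka}. Let $Z$ be an irreducible hypersurface and $Z_k=(A^T)^kZ$ for $k\in\mathbf Z$. Let $m_k$, $o_k\ge0$ and $o_k'\ge0$ be the orders of $G$, $\phi_\epsilon$ and $\phi_{\epsilon'}$ along $Z_k$. By \eqref{Geq},
\begin{equation}\label{orders}
o_k'=o_k+m_k-m_{k+1}.
\end{equation}
We claim that
\begin{equation}\label{cyl}
m_k\ne0\ \Longrightarrow\ \operatorname{range}(B^T)\subset\mathcal L(Z_k)=(A^T)^k\mathcal L(Z).
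\end{equation}
Indeed, the translations by $B^Tt$ permute the countably many hypersurfaces along which $G$ has non-zero order. The $t$ that fix $Z_k$ form a closed subgroup of $\C^p$ of countable index. By Baire's theorem this subgroup is open, so it is all of $\C^p$.

If $D$ consecutive $m_k$ were non-zero, $\mathcal L(Z)$ would contain $(A^T)^{-k}\operatorname{range}(B^T)$ for $D$ consecutive $k$. These spaces span $\R^D$ by observability, which is impossible. So among any $D$ consecutive $m_k$ at least one is zero.

\emph{Step 5: proof of 1.} Let $E$ and $E'$ be the smallest linear subspaces that carry $X_0$ and $X_0'$. They are also the smallest $A$-invariant subspaces that carry $\mu$ and $\mu'$. Let $w\perp E$. Then $(A^T)^kw\perp E$ for all $k\in\mathbf Z$, so $\phi_\epsilon(\tau(A^T)^kw)=1$ for all $\tau\in\C$.

Suppose $\phi_{\epsilon'}(\tau w)=0$, and let $Z$ be a component of the zero set of $\phi_{\epsilon'}$ through $\tau w$. Choose $i\le0<j$ with $m_i=m_j=0$. Summing \eqref{orders} gives $\sum_{k=i}^{j-1}o_k=\sum_{k=i}^{j-1}o_k'\ge o_0'>0$. Thus $\phi_\epsilon$ vanishes on some $Z_k$. But $Z_k$ contains $\tau(A^T)^kw$, a contradiction.

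So the characteristic function of $w^T\epsilon_1'$ has no zeros, and lemma \ref{lemZero} with $\xi=0$ gives $w^T\epsilon_1'=0$. Hence $E'\subset E$. By step 3 the roles of the models can be exchanged, so $E'=E$. Assumption 2) gives $E=J_1\R^d$, while $E'\subset J_2\R^{d'}$. The map $J=J_2^{-1}J_1$ has the required properties.

\emph{Step 6: proof of 2.} By part 1 we may take both models on $\R^d$ with the original $(A,B)$, and apply steps 2 to 4 with $D=d$. Suppose $m_0\ne0$ for some $Z$. The sequence $(m_k)$ has zeros on both sides of $k=0$, so $m_{k+1}>m_k$ for some $k$. Then $o_k>0$ by \eqref{orders}, which means that $Z_k$ is a component of the zero set of $\phi_\epsilon$. One of $m_k,m_{k+1}$ is non-zero, so by \eqref{cyl} the range of $B^T$ lies in $\mathcal L(Z_k)$ or in $A^T\mathcal L(Z_k)$. This contradicts $B\notin\mathcal E(A,\mu)$.

Hence $G$ is entire without zeros, and so is $\phi_{\epsilon'}/\phi_\epsilon$. By lemma \ref{lemZero}, $w^T\epsilon_1$ and $w^T\epsilon_1'$ have the same distribution for every $w$. Therefore $\mu'=\mu$.
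\end{proof}

\begin{proof}[Proof of theorem \ref{thmSharp}]
Choose $x_0\ne0$ in $\ker B$ with $|x_0|,|Ax_0|\le1/2$. Stability gives $Ax_0\ne\pm x_0$. For (a), lemma \ref{lemGauge} with $g(s)=-\tau(s^Tx_0)^2/2$ shows that the covariance matrices
\begin{equation}\label{gauss}
I_d+\tau(x_0x_0^T-Ax_0x_0^TA^T),\qquad|\tau|\text{ small},
\end{equation}
all give the same distribution of observations.

For (b), write $\phi_\omega$ for the characteristic function of $\omega$. Then $\phi_\epsilon=\phi_\omega\exp(\phi_\omega-1)$, so 4) follows from remark \ref{remA}. The moment in 3) is at most $\sum_j(j+2)^{\lambda(j+1)}/j!$, which is finite for $\lambda<1$.

Let $\gamma=\frac14(\delta_{x_0}+\delta_{-x_0}-\delta_{Ax_0}-\delta_{-Ax_0})$. The measure $|\gamma|*\omega$ has a bounded density supported in the ball of radius $3/2$, where the density of $\omega*\omega$ is bounded below. So $|\gamma|*\omega\le K\,\omega*\omega$ for some $K$. For $0\le\tau\le1/(6K)$ put $f_j=\omega*(\omega+\tau\gamma)^{*j}$. We claim that
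\[
f_j\ge0,\qquad\tau|\gamma|*f_j\le\tfrac12\,\omega*f_j .
\]
This holds for $j=0$. If it holds for $j$, then $\frac12\omega*f_j\le f_{j+1}\le\frac32\omega*f_j$, and therefore
\[
\tau|\gamma|*f_{j+1}\le\tfrac32\tau K\,\omega*\omega*f_j\le3\tau K\,\omega*f_{j+1}\le\tfrac12\,\omega*f_{j+1}.
\]
Each $f_j$ is thus a symmetric probability measure on the ball of radius $j+1$, and $\mu'=e^{-1}\sum_jf_j/j!$ is a centered distribution. Its characteristic function satisfies \eqref{gauge} with $g(s)=\frac\tau2(\cos(s^Tx_0)-1)$. Different $\tau$ give different $\mu'$ because $\gamma\ne0$.
\end{proof}

\section{Proofs for theorems in chapter \ref{sEst}}
Positive constants $c,C$ may change from line to line. They do not depend on $n$, $B$, or the noise distributions within the classes considered.

By compactness, $\|A_a^k\|\le C\beta^k$ on $\mathcal A$ for some $\beta<1$, and hence $\sum_k\|A_a^k-A_{a'}^k\|\le C|a-a'|$. Coupling the noises gives, on $\Theta(M)$ and on $\Theta_\kappa(M)$,
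\begin{equation}\label{cont}
\|\Phi_\theta-\Phi_{\theta'}\|_*\le C\big(|a-a'|+W_1(\bar\mu,\bar\mu')+W_1(\nu,\nu')\big).
\end{equation}

\begin{lemma}\label{lemEmp}
There is $c>0$ such that $Prob(\|\Phi_{\widehat\theta}-\Phi_\theta\|_*>n^{-c})\to0$, uniformly over $\theta$ in the class that defines $\widehat\theta$.
\end{lemma}
\begin{proof}
Take two blocks whose starting times differ by $l\ge4d$. Delete from the later block the state noises up to the end of the earlier one. This makes the blocks independent and changes the later one by at most $C\beta^l$ in $L_1$. Summing covariances gives $\E|\widehat\Phi_n(t)-\Phi_\theta(t)|^2\le C(1+|t|)/n$.

Let $h=n^{-1/(8d+4)}$ and take an $h$-net of $\{|t|\le1/h\}$ with at most $Ch^{-8d}$ points. By Chebyshev's inequality, the error exceeds $h$ somewhere on the net with probability at most $Ch^{-8d-3}/n=Ch$. The Lipschitz constant of $\widehat\Phi_n-\Phi_\theta$ has bounded expectation, and for $|t|>1/h$ the weighted error is at most $2h$. So $\|\widehat\Phi_n-\Phi_\theta\|_*=O_p(h)$ uniformly. Finally, $\|\Phi_{\widehat\theta}-\Phi_\theta\|_*\le2\|\widehat\Phi_n-\Phi_\theta\|_*+1/n$.
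\end{proof}

\begin{proof}[Proof of theorem \ref{thmCons}]
The set $\Theta(M)$ is compact in the metric on the right of \eqref{cont}, and $\theta'\mapsto\|\Phi_{\theta'}-\Phi_\theta\|_*$ is continuous. If this function vanishes at $\theta'$, theorem \ref{thmId} applies because $4d\ge2d+1$. The observability matrix of $\theta'$ is $I_d$, so $J=\Ob$ and $\theta'=\theta$. Lemma \ref{lemEmp} completes the proof.
\end{proof}

\begin{proof}[Proof of theorem \ref{thmRate}, part 1]
The idea is to tilt the signal exponentially on both sides of a window of length $d$. For most $B$, this nearly freezes all state noises that affect the window except one, which keeps its distribution.

Define $\rho\in[1,2)$ by $1/\rho=1-1/\kappa$. The choice of $M$ gives $\theta\in\Theta_\kappa(M)$. By lemma \ref{lemEmp}, it suffices to bound the distance from $\theta$ to every $\theta'\in\Theta_\kappa(M)$ with $\|\Phi_{\theta'}-\Phi_\theta\|_*\le n^{-c}$. Fix $\alpha>0$. We discard two sets of matrices $B$, each of probability at most $\alpha$ and independent of $\theta'$. Constants may depend on $\alpha$, and $n$ is large.

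\emph{Step 1: the transition matrix.} Let $\Sigma_X=\operatorname{Cov}(X_0)$, $\gamma_l=BA^l\Sigma_XB^T$ and $H=(\gamma_{i+j-1})_{1\le i,j\le d}$. Then
\[
H=\Ob A\,[y,Ay,\dots,A^{d-1}y],\qquad y=\Sigma_XB^T .
\]
Since $A$ is cyclic, the determinants of the first and last factors are non-zero polynomials in $B$ and $y$ respectively. Since $L^{-1}I_d\preceq\Sigma_X\preceq CI_d$, the vector $y$ has uniformly bounded density and support. So $\|H^{-1}\|\le C$ outside a set of probability $\alpha$, which we discard.

For $1\le l\le2d$ and small real $h$, the measurement noise cancels in
\[
\log\phi_{Y_0+Y_l}(h)-2\log\phi_{Y_0}(h)=-\gamma_lh^2+O(|h|^3).
\]
The same holds under $\theta'$, so $|\gamma_l-\gamma_l'|\le C(n^{-c}h^{-2}+|h|)$. A suitable $h$ makes this a negative power of $n$. By the Cayley--Hamilton theorem, $H(a_d,\dots,a_1)^T=-(\gamma_{d+1},\dots,\gamma_{2d})^T$, and likewise under $\theta'$. Hence $|a-a'|\le n^{-c}$. By \eqref{cont} we may replace $a'$ by $a$ from now on.

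\emph{Step 2: the measurement noise.} Apply part 2 of lemma \ref{lemGauge} in the companion basis. Second moments are bounded, so all characteristic functions involved are within $1/2$ of $1$ on a fixed neighborhood of the origin. There \eqref{F1} and \eqref{F2} give $|u(2y)-2u(y)|\le Cn^{-c}$, and also $|u(y)|\le Cy^2$. Thus
\[
|u(y)|\le2^j|u(2^{-j}y)|+C2^jn^{-c}\le C(2^{-j}+2^jn^{-c}).
\]
Choose $2^j$ of order $n^{c/2}$ and divide $\Phi_\theta(t)$ and $\Phi_{\theta'}(t)$ by $\prod_i\phi_\eta(t_i)$ and $\prod_i\phi_{\eta'}(t_i)$. We find that the characteristic functions of $(S_1,\dots,S_{4d})$ under the two models differ by at most $n^{-c}$ on a fixed real cube around the origin.

\emph{Step 3: a finite moving average.} Put $\chi_j(z)=\sum_{i=0}^ja_iz^{j-i}$ and $\zeta_m=(\zeta_{m,j})_{0\le j<d}$, where $\zeta_{m,j}=B\chi_j(A)\epsilon_m$. The vector $\zeta_m$ is the image of $\bar\epsilon_m$ under a triangular matrix with unit diagonal that depends only on $a$. It therefore suffices to compare the distributions of $\zeta_0$ and $\zeta_0'$. By the Cayley--Hamilton theorem,
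\begin{equation}\label{MA}
V_m:=\sum_{i=0}^da_iS_{m-i}=\sum_{j=0}^{d-1}\zeta_{m-j,j},\qquad\text{so}\quad\operatorname{Var}V_0=\operatorname{tr}\operatorname{Cov}\zeta_0 .
\end{equation}
Define
\[
\mathbf V=(V_0,\dots,V_{d-1})^T,\qquad\ell=\sum_{i=1}^{d-1}\lambda^i(V_{-i}+V_{d-1+i}).
\]
Then $\mathbf V=\zeta_0+\xi$, where $\xi$ is a linear function of the $\epsilon_j$ with $0<|j|<d$. Also $\ell=\sum_jB\Omega_j\epsilon_j$ is a finite sum with $\Omega_0=0$ and, for $0<j<d$,
\[
\Omega_{-j}=\sum_{i=1}^j\lambda^i\chi_{j-i}(A),\qquad\Omega_j=\sum_{i=1}^j\lambda^i\chi_{d-1+i-j}(A).
\]
The leading coefficients in $\lambda$ are $I_d$ and $\chi_{d-1}(A)=-a_dA^{-1}$. We fix $\lambda$, depending only on $A$, so large that these $2d-2$ matrices are non-singular. The same definitions, with the same $a$ and $\lambda$, apply to $\theta'$.

\emph{Step 4: extrapolation.} Let $\Psi,\Psi'$ be the characteristic functions of $(\mathbf V,\ell)$ under the two models. This vector is a linear function of $4d-2$ consecutive signal values. By step 2, $|\Psi-\Psi'|\le n^{-c}$ on a fixed real cube. Since $\|(\mathbf V,\ell)\|_j\le Cj^{1/\kappa}$, the homogeneous Taylor terms of degree $j$ of $\Psi$ and $\Psi'$ are at most $(C|z|j^{-1/\rho})^j$ in modulus. Consequently $|\Psi(z)|,|\Psi'(z)|\le\exp(C+C|z|^\rho)$.

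Set
\[
k=\lfloor c_0\log n/\log\log n\rfloor,\qquad R=c_1k^{1/\rho}.
\]
The Taylor polynomial of $\Psi-\Psi'$ of total degree $k$ is at most $n^{-c}+(Ck^{-1/\rho})^k$ on the cube. Expanding it in Chebyshev polynomials shows that its coefficients are at most $C^k$ times this bound. It has at most $C^k$ monomials. So for complex $|z|\le2R$,
\[
|\Psi(z)-\Psi'(z)|\le(CR)^kn^{-c}+(Cc_1)^k+\sum_{j>k}(Cc_1)^j ,
\]
with $c,C$ independent of $c_0,c_1$. For small $c_1$ we have $(CR)^k\le k^k\le n^{c_0}$. Taking $c_1$ and $c_0$ small, we obtain
\begin{equation}\label{extra}
|\Psi-\Psi'|\le e^{-k},\qquad|\Psi|,|\Psi'|\le e^{k/10}\qquad\text{on }|z|\le2R .
\end{equation}

\emph{Step 5: tilting.} Reweight each model by $e^{R\ell}/\E e^{R\ell}$. The state noises stay independent, and $\epsilon_0$ keeps its distribution because $\Omega_0=0$. So $\mathbf V=\zeta_0+\xi$ is still an independent sum, and the distribution of $\zeta_0$ is unchanged. Let $v,v'$ be the traces of the covariance matrices of $\xi,\xi'$ after reweighting.

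The reweighted characteristic function of $\mathbf V$ is $\psi(z)=\Psi(z,-iR)/\Psi(0,-iR)$. Its denominator is at least $1$ by Jensen's inequality. By \eqref{extra}, on $|z|\le R$,
\[
|\psi|,|\psi'|\le e^{k/10},\qquad|\psi-\psi'|\le2e^{-9k/10}.
\]
By Cauchy's estimates, the reweighted means of $\mathbf V$ differ by at most $Ce^{-9k/10}$, and the reweighted covariance matrices by at most $Ce^{-4k/5}$. By \eqref{MA} and \eqref{extra}, the traces of $\operatorname{Cov}\zeta_0$ and $\operatorname{Cov}\zeta_0'$ differ by at most $Ce^{-k}$. Therefore
\begin{equation}\label{vv}
|v-v'|\le Ce^{-4k/5}.
\end{equation}

\emph{Step 6: most $B$ make $v$ small.} Let $\Lambda(s)=\log\E\exp(s^T\epsilon_1)$ in the original coordinates. This function does not depend on $B$, and $0\le\Lambda(s)\le C(1+|s|^\rho)$. After reweighting, the trace of the covariance matrix of $\epsilon_j$ is $\Delta\Lambda(R\Omega_j^TB^T)\ge0$, where $\Delta$ is the Laplacian. Hence
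\[
v\le C\sum_{0<|j|<d}\Delta\Lambda(R\Omega_j^TB^T).
\]
Each $\Omega_j$ here is non-singular, so the density of $\Omega_j^TB^T$ is bounded by a fixed smooth function $f$ with compact support. Integrating by parts twice,
\[
\E\,\Delta\Lambda(R\Omega_j^TB^T)\le\int(\Delta\Lambda)(Rs)f(s)\,ds=R^{-2}\int\Lambda(Rs)\Delta f(s)\,ds\le CR^{\rho-2}\le Cr_n^2 .
\]
By Markov's inequality, $v\le Cr_n^2$ outside a set of matrices $B$ of probability $\alpha$, which we discard. Then \eqref{vv} gives $v'\le Cr_n^2$ for all $\theta'$ under consideration.

\emph{Step 7: conclusion.} Let $Q,Q'$ be the reweighted distributions of $\mathbf V$, centered at their means. They lie within $\sqrt v$ and $\sqrt{v'}$ of the distributions of $\zeta_0$ and $\zeta_0'$ in $W_1$. Their second moments are bounded, and by step 5 their characteristic functions differ by at most $Ce^{-k/2}$ for real $|t|\le R$.

Convolve both with a probability density whose second moment is at most $C/R^2$ and whose characteristic function is supported in $|t|\le R$; a rescaling of one fixed density will do. The resulting densities $q,q'$ satisfy $\sup|q-q'|\le CR^de^{-k/2}$. Splitting the integral below at $|x|=R$,
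\[
W_1(Q,Q')\le\frac CR+\int|x|\,|q-q'|\,dx\le\frac CR+CR^{2d+1}e^{-k/2}\le Cr_n .
\]
Thus $W_1(\bar\mu,\bar\mu')\le Cr_n$. Since $\alpha$ was arbitrary, part 1 follows.
\end{proof}

\begin{proof}[Proof of theorem \ref{thmRate}, part 2]
\emph{Step 1: a family of noises.} Take $\nu=\mathcal N(0,1)$ and
\[
k=\left\lceil\frac{2}{1-2/\kappa}\cdot\frac{\log n}{\log\log n}\right\rceil,\qquad\sigma=\frac{k^{1/\kappa-1/2}}{3d}.
\]
Then $\sigma$ is of order $r_n$. Let $\xi_1,\dots,\xi_d$ be i.i.d.\ with the $k$-point Gauss quadrature distribution of a standard normal variable $\xi_0$. This distribution is symmetric and is supported in $[-2\sqrt k,2\sqrt k]$. Its first $2k-1$ moments are those of $\xi_0$. By the quadrature error formula, none of its even moments exceeds the corresponding moment of $\xi_0$. Hence $\|\xi_1\|_j\le2\min(j,k)^{1/2}\le2j^{1/\kappa}k^{1/2-1/\kappa}$.

Let $\mathcal G$ and $\mathcal G_0$ be the balls of symmetric matrices around $I_d$ with Frobenius radii $1/2$ and $1/4$. Let $U$ be uniform on $\{-1,1\}^d$ and independent of $\xi=(\xi_1,\dots,\xi_d)^T$. For $\Gamma\in\mathcal G$, let $\mu_\Gamma$ be the distribution of
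\[
\epsilon_1=U+\sigma\Gamma^{1/2}\xi .
\]
Then $\|\epsilon_1\|_j\le(\sqrt d+1)j^{1/\kappa}$ and $\operatorname{Cov}(\epsilon_1)\succeq I_d$, so $(\mu_\Gamma,\nu)\in\mathcal P_\kappa(L)$.

\emph{Step 2: comparison with normal variables.} Let $\eta\sim\mathcal N(0,1)$ be independent of $\xi_0,\xi_1$, and let $0\le s\le1/2$. Expand the densities of $\eta+s\xi_1$ and $\eta+s\xi_0$ in Hermite polynomials and apply the Cauchy--Schwarz inequality. Their total variation distance is at most
\[
\frac12\Big(\sum_{j\ge2k}\frac{s^{2j}(\E\xi_1^j-\E\xi_0^j)^2}{j!}\Big)^{1/2}\le s^{2k},
\]
because $(\E\xi_0^j)^2\le j!$. By rotation invariance, the bound $|x|^{2k}$ holds for the distance between $\eta+x\xi_1$ and $\eta+x\xi_0$ when $\eta\sim\mathcal N(0,I_n)$, $x\in\R^n$ and $|x|\le1/2$.

Fix $B$. Each quadrature variable at time $j\le n$ enters $(Y_1,\dots,Y_n)$ through a vector of norm at most $C\sigma\beta^{\max(0,-j)}$. Replace these variables by standard normal ones, one at a time, and use lower semicontinuity of total variation to pass to the limit. The distribution of $(Y_1,\dots,Y_n)$ changes by at most
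\[
Cn(C\sigma)^{2k}=n^{-1+o(1)},
\]
uniformly in $B$ and $\Gamma$.

Since $d\ge2$, there is $x_0\in\ker B$ such that $\Gamma_B=x_0x_0^T-Ax_0x_0^TA^T$ has Frobenius norm $1/4$. After the replacement, $\Gamma\in\mathcal G_0$ and $\Gamma+\Gamma_B$ give the same distribution of observations, as in \eqref{gauss}. So the samples under $\mu_\Gamma$ and $\mu_{\Gamma+\Gamma_B}$ are at total variation distance $o(1)$, uniformly.

\emph{Step 3: separation.} Choose a unit vector $w$ with $|w^T\Gamma_Bw|\ge1/(4\sqrt d)$, and $t\in2\pi\mathbf Z^d$ with $|\sigma t-w|\le C\sigma$. Since $t^TU\in2\pi\mathbf Z$ and $\xi$ converges in distribution to $\mathcal N(0,I_d)$,
\[
\int\cos(t^Tx)\,\mu_\Gamma(dx)=\exp(-w^T\Gamma w/2)+o(1)
\]
uniformly in $w$ and $\Gamma\in\mathcal G$. The test function has Lipschitz constant at most $C/\sigma$, so $W_1(\mu_\Gamma,\mu_{\Gamma+\Gamma_B})\ge c\sigma$. With probability at least $1/2$ we have $\|\Ob^{-1}\|\le C$. For such $B$, $W_1(\Ob\mu_\Gamma,\Ob\mu_{\Gamma+\Gamma_B})>2c_2r_n$ with a constant $c_2>0$.

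\emph{Step 4: averaging.} For any estimator, let $\pi(\Gamma,B)$ be the probability under $\mu_\Gamma$, given $B$, that its error exceeds $c_2r_n$. For $B$ as in step 3 and $\Gamma\in\mathcal G_0$, steps 2 and 3 give $\pi(\Gamma,B)+\pi(\Gamma+\Gamma_B,B)\ge1-o(1)$. Integrating over $\mathcal G_0$,
\[
2\int_{\mathcal G}\pi(\Gamma,B)\,d\Gamma\ge(1-o(1))\operatorname{vol}(\mathcal G_0).
\]
Averaging over $B$ gives $\sup_{\Gamma\in\mathcal G}\E\,\pi(\Gamma,B)\ge(1-o(1))\operatorname{vol}(\mathcal G_0)/(4\operatorname{vol}(\mathcal G))$, which proves part 2.
\end{proof}

\section{Proof of theorem \ref{thmPred}}
\begin{proof}
By stationarity we may index the record as $Y_{1-n},\dots,Y_0$. Let $\Pi$ be the conditional distribution of $\bar X_0$ given $(Y_j)_{j\le0}$, and let $P_N$ be the distribution of $N$. The blocks of observations are a shift-equivariant function of an i.i.d.\ sequence, so they are stationary and ergodic. Algoet's theorem and \eqref{future} give $\widehat Q\Rightarrow(A_a\Pi)*P_N$ almost surely. By theorem \ref{thmCons}, every subsequence has a further subsequence along which $\widehat\theta\to\theta$ almost surely. It suffices to prove almost sure convergence along this subsequence, on which $\widehat A\to A_a$ and $\widehat P_N\Rightarrow P_N$.

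Using $\Pi$ as a candidate in step 3 of algorithm \ref{alg} shows that $(\widehat A\widehat\Pi)*\widehat P_N\Rightarrow(A_a\Pi)*P_N$. The sequence $\widehat P_N$ is tight and $A_a$ is invertible, so the sequence $\widehat\Pi$ is tight. Each limit point $\Pi'$ satisfies $(A_a\Pi')*P_N=(A_a\Pi)*P_N$. The function $\phi_N(t)$ is the product of $\prod_j\phi_\eta(t_j)$ and a non-zero entire function, so it is non-zero on a dense set. Thus $\Pi'=\Pi$, and $\widehat\Pi\Rightarrow\Pi$. By martingale convergence, the conditional distribution of $\bar X_0$ given $Y_{1-n},\dots,Y_0$ also converges weakly to $\Pi$.

Given $(Y_j)_{j\le-1}$, the state $\bar X_0$ has a density because $\bar\mu$ has one. Since $\nu$ has a density, Bayes' formula shows that $\Pi$ has a density too. So the conditional distribution function $F$ of each target given $(Y_j)_{j\le0}$ is continuous. Both $\widehat F$ and the conditional distribution function given the finite record converge weakly to $F$, and hence uniformly by P\'olya's theorem. This proves the first assertion. Uniform convergence and continuity imply that the values of $F$ at the two endpoints of $\Gamma_n$ tend to $\alpha/2$ and $1-\alpha/2$, which proves the second.
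\end{proof}
\end{document}
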